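# A Short Proof of the Validity of the Effect Ratio Test under Full Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables inference after full matching rests on a theorem of Kang, Kreuels, May and Small, which says that their studentized test for the effect ratio is asymptotically conservative. The original proof computes the variance of the test statistic and the bias of its variance estimator, and then uses fourth moments to control the estimation error. We replace these three steps by one inequality, obtained by factoring a difference of squares. The only limit theorem we need beyond Chebyshev's inequality and Slutsky's lemma is Lyapunov's, which the original proof also uses. The argument shows that the fourth moment condition is unnecessary and gives the exact large-sample size of the test. It also covers a vanishing average variance, a case that the theorem allows but the original argument does not address.

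## 1. Introduction

### 1.1 Motivation: Why is the effect ratio test valid?

Kang et al. (2016) studied 884 children in Ghana to learn whether malaria stunts growth, with the sickle cell trait as an instrument. After full matching on covariates, they estimated an effect ratio of 0.22 with a p-value of 0.011. The p-value comes from forming one contrast per matched set, dividing the average contrast $T$ by its usual standard error $S$, and consulting a Normal table.

This use of the Normal table needs justification. When effects vary between children, the null hypothesis does not give each contrast mean zero. It says only that the means add up to zero, and individually they may be large. The main theorem of Kang et al. (2016), Proposition 2 of their supplementary materials, asserts that the tails of $T/S$ are nevertheless asymptotically no heavier than Normal tails.

### 1.2 The additive approach

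The effect ratio and its test were introduced for matched pairs by Baiocchi et al. (2010). The standard justification combines a central limit theorem for $T$ with the upward bias of $S^2$, an idea that goes back to Neyman (1923); see Imai (2008) for pairs. With $I$ matched sets, one shows that $IS^2$ is at least $I\operatorname{Var}(T)$ up to an additive error tending to zero. Kang et al. (2016) argue in this way. Fogarty (2018) and Bai et al. (2026) also establish consistency in additive form, for wider classes of variance estimators.

This approach has three costs. First, it calls for a separate calculation of the bias of $S^2$. Second, it controls the error through fourth moments of the uncentered contrasts, in addition to the condition needed for the central limit theorem. Third, a small additive error says something about the ratio $S^2/\operatorname{Var}(T)$ only when $I\operatorname{Var}(T)$ stays away from zero.

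### 1.3 A relative error approach

In this paper, we compare the raw sum of squared contrasts with its own expectation, in relative terms. A matched set of bounded size has a bounded number of equally likely assignments. Lyapunov's condition therefore keeps every standardized contrast close to its mean under *every* assignment. Factoring a difference of squares then shows that the variance of the sum of squares is a vanishing multiple of its expectation. No bias formula, fourth moment condition or lower bound on the variance is needed.

Several ingredients are familiar. Writing Student's statistic in terms of a sum and a raw sum of squares is standard for self-normalized sums (Efron, 1969; Giné, Götze and Mason, 1997). For centered summands, relative stability of the sum of squares is the classical theorem of Raikov, and Bentkus, Bloznelis and Götze (1996) show that Lindeberg's condition makes Student's statistic asymptotically Normal. Huang et al. (2026), in a different problem, deduce conservative inference from ratio consistency for the variance plus a nonnegative term. We invoke none of these results. Our contribution is the observation that inequalities (7) and (8) below handle arbitrary unequal means using nothing beyond the theorem's own hypotheses.

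Section 2 sets up the problem and Section 3 compares our argument with earlier ones. The formal statement and the entire proof are in Appendix A.

## 2. Methods

### 2.1 Notation

We follow the notation of Kang et al. (2016), abbreviating their $r_{zij}^{(d_{zij})}$ to $r_{zij}$. Matched set $i=1,\ldots,I$ has $n_i$ subjects. Of these, $m_i$ have instrument $Z_{ij}=1$ and the others have $Z_{ij}=0$, where $1\le m_i\le n_i-1$. In a full match, $m_i$ is $1$ or $n_i-1$.

If the instrument takes the value $z$, subject $ij$ has exposure $d_{zij}$ and outcome $r_{zij}$. We observe $(D_{ij},R_{ij})=(d_{zij},r_{zij})$ at $z=Z_{ij}$. All probabilities are conditional on the potential outcomes and covariates, $\mathcal F$, and on the event $\mathcal Z$ that $\sum_j Z_{ij}=m_i$ for all $i$. The population may change with $I$. We suppress both the conditioning and the dependence on $I$.

### 2.2 Conditions on the instrument

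We use two assumptions from Sections 2.3 and 2.6 of Kang et al. (2016), with their labels.

- **(A1)** $\sum_{i,j}(d_{1ij}-d_{0ij})\ne0$.
- **(A3)** All $\prod_i\binom{n_i}{m_i}$ assignments of the instrument compatible with $\mathcal Z$ are equally likely.

Under (A3), different matched sets are independent and $E(Z_{ij})=m_i/n_i$. Their assumption (A2), the exclusion restriction, serves to interpret the parameter and is not needed for testing.

### 2.3 Effect ratio

The target of inference is
$$
\lambda=\frac{\sum_{i,j}(r_{1ij}-r_{0ij})}{\sum_{i,j}(d_{1ij}-d_{0ij})}. \tag{1}
$$
In words, it measures how far the instrument moves the outcome per unit that it moves the exposure. Individual effects are unrestricted.

### 2.4 Inference for the effect ratio

The test of $H_0:\lambda=\lambda_0$ is built from the contrasts
$$
V_i=\frac{n_i}{m_i}\sum_{j=1}^{n_i}Z_{ij}(R_{ij}-\lambda_0D_{ij})-\frac{n_i}{n_i-m_i}\sum_{j=1}^{n_i}(1-Z_{ij})(R_{ij}-\lambda_0D_{ij}). \tag{2}
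$$
The statistic is $T/S$, where
$$
T=\frac1I\sum_{i=1}^I V_i,\qquad S^2=\frac1{I(I-1)}\sum_{i=1}^I(V_i-T)^2 .
$$
It may be given any value when $S=0$, an event whose probability will tend to zero. Write
$$
\mu_i=E(V_i),\qquad s^2=\sum_i\operatorname{Var}(V_i),\qquad L=\frac{\sum_iE|V_i-\mu_i|^3}{s^3},\qquad q=1+\frac{\sum_i\mu_i^2}{s^2}.
$$
Here $L$ is Lyapunov's ratio, and $q\ge1$ measures heterogeneity between matched sets. Proposition 1 in Appendix A shows that $\sqrt q\,T/S$ is asymptotically standard Normal under $H_0$. Heterogeneity thus shrinks the statistic by the factor $\sqrt q$, which makes the test conservative.

## 3. Comparison with Earlier Arguments

### 3.1 Comparison to Kang et al. (2016)

The original proof uses one lemma for the mean and variance of $T$ and another for the bias of $S^2$. It then applies the condition $\sum_iE(V_i^4)=o(I^2)$ to obtain
$$
P\{IS^2-I\operatorname{Var}(T)<-\epsilon\}\to0\quad\text{for every }\epsilon>0. \tag{3}
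$$
Of these calculations, our proof retains only the one-line formula for the mean.

The original proof next passes from (3) to a bound on $\operatorname{Var}(T)/S^2$. This is justified if $\liminf I\operatorname{Var}(T)>0$, but the hypotheses do not imply that, even for binary outcomes.

For an example, take $I\ge27$ pairs with $d_{1ij}=1$ and $d_{0ij}=0$, and let $k=\lfloor I^{1/3}\rfloor$ and $\lambda_0=0$. Specify $(r_{1ij},r_{0ij})$ as follows.

| Number of pairs | First subject | Second subject | $V_i$ |
|---|---|---|---|
| $k$ | $(1,1)$ | $(0,0)$ | $\pm2$, equally likely |
| $k^2$ | $(1,0)$ | $(1,0)$ | $2$ |
| $k^2$ | $(0,1)$ | $(0,1)$ | $-2$ |
| all others | $(0,0)$ | $(0,0)$ | $0$ |

Then $\lambda=0$, $s^2=4k$, $L=k^{-1/2}$ and $\sum_iE(V_i^4)=16(k+2k^2)$, so every hypothesis of the theorem holds. However, $I\operatorname{Var}(T)=4k/I\to0$, so (3) would be true even with $S$ replaced by zero.

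Rescaling the outcomes does not help. To retain the fourth moment condition while keeping $I\operatorname{Var}(T)$ away from zero, one would need $\sum_iE(V_i^4)/s^4\to0$, and here this ratio tends to 2. The theorem is nonetheless true as stated, and our proof covers such populations without a separate case.

### 3.2 Comparison to later work

Later results on average treatment effects bear on the effect ratio through the adjusted responses $R_{ij}-\lambda_0D_{ij}$. They address other variance estimators or assignment mechanisms, under additional conditions.

- Fogarty (2018, Theorems 1 and 2) assumes bounded average fourth moments and convergence of several population moments.
- Zhu et al. (2023, Theorem 1) assume bounded outcomes, convergent moments and a positive limiting variance.
- Bai et al. (2026, Theorems 3.1 and 3.2) combine a bias identity, additive consistency under a fourth moment condition, and a coverage theorem. They assume strata of equal size and a scaled variance bounded away from zero and infinity.

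None of these statements contains the theorem at full strength. In our proof, the single display (8) does the work of both the bias identity and the consistency theorem.

## 4. Summary

The validity of the effect ratio test follows from Lyapunov's theorem for the numerator and one variance bound for the denominator. The fourth moment condition can be dropped, and the test is asymptotically exact precisely when $\sum_i\mu_i^2=o(s^2)$. Appendix B, which the main proof does not use, shows that a truncation also removes the bound on the sizes of the matched sets. All of these results rely on (A3), and they do not address bias from inexact matching or from a confounded instrument.

## References

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

Baiocchi, M., Small, D. S., Lorch, S. and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. *J. Amer. Statist. Assoc.* **105** 1285–1296.

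Bentkus, V., Bloznelis, M. and Götze, F. (1996). A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *J. Theoret. Probab.* **9** 765–796.

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley, New York.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. *J. R. Stat. Soc. Ser. B* **80** 1035–1056. arXiv:1706.06469.

Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

Huang, X., Lamadon, T., Mogstad, M., Shaikh, A. and Wilhelm, D. (2026). Do firm effects add up? arXiv:2611.35915.

Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. *Stat. Med.* **27** 4857–4873.

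Kang, H., Kreuels, B., May, J. and Small, D. S. (2016). Full matching approach to instrumental variables estimation with application to the effect of malaria on stunting. *Ann. Appl. Stat.* **10** 335–364. arXiv:1411.7342.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* **5** (1990) 465–472.

Zhu, J., Zhang, J., Guo, Z. and Heng, S. (2023). Randomization-based inference for average treatment effects in inexactly matched observational studies. arXiv:2308.02005.

## Appendix A. Supplementary Materials: Null Distribution of the Test Statistic

Proposition 1 contains the theorem of Kang et al. (2016). Their conclusion is (5). They assume (i) and (ii), and in addition that $\sum_iE(V_i^4)=o(I^2)$ and that the numerator and denominator of (1), divided by $I$, do not change with $I$.

**Proposition 1.** *Assume (A1), (A3) and $H_0:\lambda=\lambda_0$. Suppose that (i) the $n_i$ are bounded uniformly in $i$ and $I$, and (ii) $s>0$ and $L\to0$ as $I\to\infty$. Then*
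$$
\sqrt q\;T/S\to N(0,1)\quad\text{in distribution}, \tag{4}
$$
*and for every $t>0$,*
$$
\limsup_{I\to\infty}P(T/S\le-t)\le\Phi(-t),\qquad \limsup_{I\to\infty}P(T/S\ge t)\le\Phi(-t), \tag{5}
$$
*where $\Phi$ is the standard Normal distribution function.*

We use Lyapunov's central limit theorem (Billingsley, 1995, Theorem 27.3). Suppose each row of a triangular array consists of independent mean-zero variables whose variances sum to one. If the row sums of the third absolute moments tend to zero, then the row sums converge in distribution to $N(0,1)$.

**Proof of Proposition 1.** First, consider the numerator. By (A3), the $V_i$ are independent. Substituting $E(Z_{ij})=m_i/n_i$ in (2) and using $H_0$ gives
$$
\sum_i\mu_i=\sum_{i,j}\{(r_{1ij}-\lambda_0d_{1ij})-(r_{0ij}-\lambda_0d_{0ij})\}=0. \tag{6}
$$
Dividing every $V_i$ by $s$ changes none of $T/S$, $L$ and $q$, so assume $s=1$. Then $W=\sum_iV_i=\sum_i(V_i-\mu_i)$ has $E(W^2)=1$, and $W\to N(0,1)$ by Lyapunov's theorem.

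Second, consider $Q=\sum_iV_i^2$, whose mean is $q$. By (i), each matched set has at most $K$ assignments for some constant $K$, and they are equally likely. Hence, under every assignment,
$$
|V_i-\mu_i|\le\big(K\,E|V_i-\mu_i|^3\big)^{1/3}\le(KL)^{1/3}=:\delta\to0. \tag{7}
$$
A variance is at most the mean squared distance from any constant. By independence and the factorization $V_i^2-\mu_i^2=(V_i-\mu_i)(V_i+\mu_i)$,
$$
\operatorname{Var}(Q)\le\sum_iE\{(V_i^2-\mu_i^2)^2\}\le\delta^2\sum_iE\{(V_i+\mu_i)^2\}=\delta^2\Big(1+4\sum_i\mu_i^2\Big)\le4\delta^2q. \tag{8}
$$
Since $q\ge1$, we get $\operatorname{Var}(Q/q)\le4\delta^2\to0$, so $Q/q\to1$ in probability by Chebyshev's inequality.

Finally, $\sum_i(V_i-T)^2=Q-W^2/I$, so
$$
\frac{I^2S^2}{q}=\frac I{I-1}\left(\frac Qq-\frac{W^2}{Iq}\right)\to1\quad\text{in probability}.
$$
Because $\sqrt q\,T/S=W/(I^2S^2/q)^{1/2}$, Slutsky's lemma gives (4). Because $q\ge1$ and $t>0$, the event $\pm T/S\ge t$ implies $\pm\sqrt q\,T/S\ge t$, which gives (5). ∎

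The limit (4) also tells us how conservative the test is.

**Corollary 1.** *Under the conditions of Proposition 1,*
$$
\sup_t\big|P(T/S\ge t)-\Phi(-t\sqrt q)\big|\to0 .
$$
*In particular, for fixed $t>0$, $P(T/S\ge t)\to\Phi(-t)$ if and only if $\sum_i\mu_i^2=o(s^2)$.*

**Proof.** Convergence of distribution functions to a continuous limit is uniform, so (4) may be evaluated at $t\sqrt q$. For fixed $t>0$, $\Phi(-t\sqrt q)\to\Phi(-t)$ exactly when $q\to1$. ∎

## Appendix B. Supplementary Materials: Matched Sets of Unbounded Size

Without condition (i), the bound (7) may fail, but a truncation restores it.

**Proposition 2.** *Proposition 1 and Corollary 1 remain true without condition (i).*

**Proof of Proposition 2.** Condition (i) was used only to show that $Q/q\to1$ in probability. Again take $s=1$, and now put $\delta=L^{1/4}$ and $e_i=V_i-\mu_i$. Let $V_i^*=V_i$ if $|e_i|\le\delta$ and $V_i^*=\mu_i$ otherwise, and let $Q^*=\sum_i(V_i^*)^2$.

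First, Markov's inequality gives $P(Q^*\ne Q)\le L/\delta^3=\delta$.

Second, $|(V_i^*)^2-\mu_i^2|\le\delta|V_i+\mu_i|$, so the calculation in (8) gives $\operatorname{Var}(Q^*)\le4\delta^2q$.

Third, $V_i^2-\mu_i^2=e_i^2+2\mu_ie_i$ and $|\mu_i|\le\sqrt q$. With $\chi$ denoting an indicator,
$$
|E(Q^*)-q|\le\sum_iE\{(e_i^2+2\sqrt q\,|e_i|)\,\chi(|e_i|>\delta)\}\le\frac L\delta+\frac{2\sqrt q\,L}{\delta^2}\le(\delta^3+2\delta^2)\,q .
$$
Since $\delta\to0$, the last two bounds show that $Q^*/q\to1$ in probability, and the first transfers this to $Q/q$. ∎
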